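# Choosing from Large Majority Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

How many alternatives does a tournament solution select in a random election? For uniformly random tournaments, the answer is all of them for the uncovered set, the minimal covering set and the Banks set, and about half for the bipartisan set. We answer the question for majority tournaments under impartial culture, where voters have independent, uniformly random rankings. Suppose that there are $n$ alternatives and an odd number $N\ge(\log n)^{50}$ of voters. We show that with high probability the bipartisan set contains $(\pi+o(1))\log n$ alternatives and the Banks set contains $\exp(\Theta((\log n)^{3/4}))$ alternatives, while the uncovered set and the minimal covering set exclude only $n^{\sqrt3/2+o(1)}$ alternatives. In particular, the Banks set, which almost never excludes anything from a uniformly random tournament, excludes almost everything from such an election.

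## 1 Introduction

When an odd number of voters rank a set of alternatives, the pairwise majority comparisons form a tournament. Since this tournament may have cycles, social choice theory offers a variety of *tournament solutions* for naming its winners. The best known include the top cycle, the uncovered set, the Banks set (Banks, 1985), the minimal covering set (Dutta, 1988) and the bipartisan set (Laffond et al., 1993). All of them have attractive axiomatic properties, but their usefulness also depends on how many alternatives they discard.

In a uniformly random tournament, the first four discard nothing with high probability (Fey, 2008; Scott and Fey, 2012), and the bipartisan set keeps about half of the alternatives (Fisher and Reeves, 1995). Saile and Suksompong (2018) showed that the conclusions for the top cycle and the uncovered set survive when the edges are independent with arbitrary probabilities in $[p,1-p]$, provided that $p$ is not too small. They asked how the other three solutions behave in their model, and what happens when some probabilities leave this range.

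The edges of a tournament generated by rankings, however, are not independent. For *impartial culture*, the standard model of a random election, Bell (1981) proved that the top cycle still contains every alternative with high probability when the electorate is large. Yet the simulations of Brandt and Seedig (2016) indicate that most solutions discriminate much better under preference models than under the uniform model. This leaves open whether the effect is confined to small instances.

In this paper, we show that the effect persists for some solutions and disappears for others. Under impartial culture with $n$ alternatives and any odd number $N\ge(\log n)^{50}$ of voters, the following sizes occur with high probability. Logarithms are natural.

| Solution | Uniform model (known) | Impartial culture |
|---|---|---|
| Bipartisan set | $(1/2+o(1))n$ | $(\pi+o(1))\log n$ (Theorem 1) |
| Banks set | $n$ | $\exp(\Theta((\log n)^{3/4}))$ (Theorem 2) |
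| Minimal covering set, uncovered set | $n$ | $n-n^{\sqrt3/2+o(1)}$ (Theorem 3) |

There is no upper bound on $N$, so the results include the classical limit of infinitely many voters.

In Section 3 we show that small parts of the majority tournament look like a tournament with independent edges, some of whose probabilities are polynomially close to $0$ or $1$. Section 4 treats the bipartisan set, Section 5 the Banks set, and Section 6 the solutions based on covering.

### 1.1 Related Work

Manurangsi and Suksompong (2021) continued the study of independent biased edges, obtaining thresholds for generalized kings and single-elimination winners. For impartial culture with many alternatives, there are results on Condorcet winners (Sauermann, 2022; Pittel, 2025), the top cycle (Bell, 1981; Berchenko and Liu, 2026) and winning committees (Lin et al., 2026). To our knowledge, the sizes of the solutions in the table had not been determined in this model. The Gaussian description of majority margins for a fixed number of alternatives is well known (see Mossel, 2020; Harrison-Trainor, 2020). Section 3 gives a quantitative version.

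Fisher and Reeves (1995) and Brandl (2017) found the support distribution of random symmetric zero-sum games whose law is invariant under reversing all edges across a cut. Impartial culture lacks this symmetry. See Zhou (2026) for recent work on supports in games with independent payoffs. Our count of equilibria is a smoothed Kac–Rice argument, in the spirit of McLennan (2005). We also use the sparse strategies of Althöfer (1994) and Lipton and Young (1994), Lindeberg's replacement method, and the determinant identity of Godsil and Gutman (1981).

## 2 Preliminaries

Let $T$ be a tournament on a set $A$ of $n$ alternatives, and write $x\to y$ if $x$ dominates $y$. The matrix $M$ of $T$ has $M_{xy}=1$ if $x\to y$, $M_{xy}=-1$ if $y\to x$, and $M_{xx}=0$. We say that $y$ *covers* $x$ in a set $B$ if $y$ dominates $x$ and every member of $B$ that $x$ dominates. We consider the following solutions; see Brandt et al. (2016) for the facts quoted here.

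- The *top cycle* $TC$ is the smallest nonempty set whose members dominate all other alternatives.
- The *uncovered set* $UC$ consists of the alternatives not covered in $A$. Iterating it gives $UC^\infty$.
- The *minimal covering set* $MC$ is the unique smallest set $B$ such that every $x\notin B$ is covered in $B\cup\{x\}$ by a member of $B$.
- The *Banks set* $BA$ consists of the top elements of maximal transitive subsets. Equivalently, $x\in BA$ if $x$ is the top element of a transitive set that no alternative dominates entirely.
- The *bipartisan set* $BP$ is the support of the *optimal lottery*, the unique probability vector $p$ with $Mp\le0$. We have $(Mp)_x=0$ for $x\in BP$.

Every tournament satisfies $BP\subseteq MC\subseteq UC^\infty\subseteq UC\subseteq TC$.

Under *impartial culture*, $N$ voters draw independent, uniformly random rankings of $A$, and $x\to y$ if a majority ranks $x$ above $y$. Unless stated otherwise, $N$ is odd and $N\ge(\log n)^{50}$. All asymptotic statements refer to $n\to\infty$ and are uniform in $N$. An event holds *with high probability* if its probability tends to $1$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

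Besides the usual Chernoff, Hoeffding, Bernstein and Gaussian concentration bounds, we need two tools. The first is stated in its coupling form.

**Lemma 1** (Zaitsev, 1987). *Let $X$ be a sum of independent centered random vectors in $\mathbb R^D$, each of norm at most $\tau$. For every $\Delta>0$, one can couple $X$ with a centered Gaussian vector $Y$ of the same covariance so that*
$$\Pr[\|X-Y\|>\Delta]\le CD^3\exp\left(-\frac{\Delta}{CD^3\tau}\right).$$

**Lemma 2** (Boucheron et al., 2013, Theorem 6.7). *Let $f$ be a function of independent signs, and let $\Delta_ef$ be its change when sign $e$ is flipped. If $\sum_e(\Delta_ef)^2\le V$ everywhere, then $\Pr[f>\mathbb Ef+a]\le e^{-a^2/(2V)}$ for all $a>0$.*

## 3 Strengths and Challengers

In this section, we describe how an alternative fares against a small set of other alternatives.

Generate the rankings from independent utilities $U_{x,i}$, uniform on $[-1,1]$, where voter $i$ prefers higher utility. Write $U_Z$ for the utilities of the alternatives in a set $Z$. The function $\kappa(s,t)=\operatorname{sgn}(s-t)-s+t$ is bounded by $1$, has mean zero in either argument when the other is fixed, and has mean square $1/3$. Define
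$$\theta_x=\sqrt{3/N}\sum_iU_{x,i},\qquad G_{xy}=\sqrt{3/N}\sum_i\kappa(U_{x,i},U_{y,i}).$$
Then $M_{xy}=\operatorname{sgn}(\theta_x-\theta_y+G_{xy})$. We call $\theta_x$ the *strength* of $x$. Since $\sinh(t)/t\le e^{t^2/6}$, we have $\Pr[|\theta_x|\ge t]\le2e^{-t^2/2}$.

Define $b>0$ by $n\varphi(b)=b$, so that $b^2\sim2\log n$, and let $\ell=\log b$. The *depth* of $x$ is $d_x=b-\theta_x$. For an integer $w$, the *layer* $L_w$ consists of the alternatives with depth in $[w,w+1)$.

Call a set $Z$ *regular* if $|\theta_z|\le2b$ for all $z\in Z$ and, for a fresh alternative $y$, the covariance matrix of $(\theta_y,(G_{yz})_{z\in Z})$ given $U_Z$ is entrywise within $N^{-1/3}$ of the identity. Each entry is an average of $N$ independent bounded terms, whose mean is the corresponding entry of the identity. By Hoeffding's inequality, $A$ and all its subsets are regular with high probability. In first-moment arguments we therefore count only regular sets.

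A *challenger* of depth $w$ is a fictitious alternative that dominates each $z\in Z$ independently with probability $\Phi(d_z-w)$. A *test* on $Z$ consists of an interval $I\subseteq[-2b,4b]$ of length at least $b^{-4}$ and a set $E\subseteq\{\pm1\}^Z$. An alternative $y\notin Z$ *passes* if $d_y\in I$ and $(M_{yz})_{z\in Z}\in E$. Noting that $n\varphi(b-w)=be^{bw-w^2/2}$, we define the *intensity* of the test as
$$\mu=\int_I be^{bw-w^2/2}\,\Pr[\text{a challenger of depth $w$ has outcome in }E]\,dw.$$

**Lemma 3.** *Let $Z$ be regular with $|Z|\le b^7$. Given $U_Z$, an alternative $y\notin Z$ passes a test of intensity $\mu$ with probability $(1+O(b^{-4}))\mu/n$.*

The proof is in the appendix. The lemma yields estimates for many tests at once.

**Lemma 4.** *Let $\Lambda\to\infty$. Suppose that every $Z$ with $|Z|\le b^7$ carries a family of tests determined by $U_Z$, and that the expected total number of tests is at most $e^\Lambda$. With high probability, each of these tests is passed by at least $\mu/2-C\Lambda$ and at most $2\mu+C\Lambda$ alternatives, where $\mu$ is its intensity.*

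*Proof.* Given $U_Z$ with $Z$ regular, the number of alternatives that pass is binomial with mean $(1+o(1))\mu$. For large $C$, it violates the bounds with probability at most $2e^{-2\Lambda}$. Now take a union bound. ∎

Call the election *typical* if:

- $A$ is regular;
- all depths lie in $[-\ell/b,3b]$;
- the conclusion of Lemma 4 holds with $\Lambda=b^{10}$ for all tests in which $I$ has integer endpoints and $|E|=1$.

Depths below $-\ell/b$ have intensity at most $e^{-\ell}$, and there are $e^{O(b^9)}$ such tests. Hence the election is typical with high probability.

## 4 Bipartisan Set

In this section, we determine the size of the bipartisan set, including the leading constant.

**Theorem 1.** *Under impartial culture with an odd number $N\ge(\log n)^{50}$ of voters, $|BP(T)|/\log n$ converges to $\pi$ in probability.*

We first outline the proof. Lemma 8 shows that the optimal lottery is spread over $b^{2+o(1)}$ very strong alternatives. We then bound, for each $k$, the expected number of sets of size $k$ that support the optimal lottery. The matrix of such a set has a positive kernel vector, and no outside alternative beats this vector. We integrate over approximate kernel vectors and then over the strengths. The resulting bound has the form of a Poisson probability and is exponentially small unless $k\sim\pi\log n$.

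Let
$$\beta=\sqrt{\pi/2}\,b,\qquad H=\ell^3,\qquad\eta=b^{-1/10},$$
so that $\beta^2\sim\pi\log n$. The *level* of $x$ is $u_x=bd_x$. In terms of levels, the intensity density is $e^{u-u^2/(2b^2)}$. This is at most $e^u$, and equals $(1-o(1))e^u$ on $[-H,H]$. For levels in $[-2H,2H]$, the expected payoff of a challenger of level $u$ against $z$ is
$$2\Phi\left(\frac{u_z-u}{b}\right)-1=\frac{u_z-u}{\beta}+O(H^3/b^3).\tag{1}$$

Let $Z$ have all its levels in $[-H,H]$. For $v\in\mathbb R^Z$ with coordinate sum $\beta$, define
$$\lambda(v)=\frac1\beta\sum_zv_zu_z,\qquad R(v)=e^{\lambda(v)}\prod_z\cosh v_z.$$
The *score* of $y$ against $v$ is $\sum_zv_zM_{yz}$. If $\sum_z|v_z|=O(\beta)$, then by (1) a challenger of level $u\in[-2H,2H]$ has expected score
$$\lambda(v)-u+O(H^3/b^2).\tag{2}$$

We need three helper lemmas, which are proved in the appendix.

**Lemma 5.** *Let $F:\mathbb R\to(0,\infty)$ satisfy $|F'|\le sF$ and $|F''|\le s^2F$. Let $\xi_m$ be a random sign with mean $m$, where $|m|\le1/2$. Then*
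$$|\log\mathbb EF(\xi_m-m)-\log\mathbb EF(\xi_0)|\le C|m|s^2.$$

**Lemma 6.** *Let $Z$ and $v$ be as above, with $v\ge0$, $\|v\|=O(\ell)$ and $|\lambda(v)|=O(\ell)$. For $|t|\le1$, the test "level in $[-H,H]$ and score greater than $t$" has intensity $(1+o(1))e^{-t}R(v)$. The same holds with "at least $t$".*

**Lemma 7.** *Let $k=b^{2+o(1)}$ and $\omega=b^{19/20+o(1)}$, and let $\Xi$ be the matrix of a uniformly random tournament of size $k$. With probability at least $1-\exp(-b^{3.7})$,*
$$\det(\omega I+\Xi)\le2e^{\omega\sqrt k+k/\ell}(k/e)^{k/2}=e^{o(k)}(k/e)^{k/2}.$$

Next, we locate the optimal lottery.

**Lemma 8.** *Let $P$ be the set of alternatives with level in $[-H,H]$. Let $p$ be the optimal lottery of the subtournament on $P$, and let $S$ be its support. There is a constant $C_1$ such that with high probability,*
$$|P|\le e^{2H},\qquad|\lambda(\beta p)|\le5\ell,\qquad\|\beta p\|\le C_1\ell,\qquad b^2/\ell^3\le|S|\le b^2\ell^9,$$
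*and $p$ is the optimal lottery of $T$.*

*Proof.* The first bound follows from Markov's inequality. Put $v=\beta p$.

*The mean level.* Let $Q\subseteq P$ consist of the alternatives with level in $[-H,4\ell]$. This range has intensity $m\sim b^4$. Given the utilities of one alternative $z\in P$, the sum $\sum_{y\in Q}M_{yz}$ is a sum of independent bounded terms with total variance $O(b^4)$. By Lemma 3, (1) and Bernstein's inequality, with high probability all $z\in P$ satisfy
$$\sum_{y\in Q}M_{yz}\ge\frac{m(u_z-4\ell-1)}{\beta}-O(b^3).$$
The $p$-average of the left side is nonpositive, so $\lambda(v)\le5\ell$. Typicality gives $\lambda(v)\ge-\ell$.

*A sparse approximation.* Let $L=\lceil b^2\ell^4\rceil$, and let $v'$ be $\beta$ times the empirical distribution of $L$ samples from $p$. By Hoeffding's inequality and the bound $\mathbb E\|v'-v\|^2\le\beta^2/L$, we can choose the samples so that $\|v'-v\|\le1$, $|\lambda(v')-\lambda(v)|\le1$, and the score of every $y\in P$ changes by at most $1$. Against $v'$, no member of $P$ scores more than $1$, and every member of $S$ scores at least $-1$.

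The expected number of possible vectors $v'$ is at most
$$\mathbb E\big[|P|^L\big]\le(\mathbb E|P|+L)^L=e^{O(b^2\ell^7)}.$$
For all of them, apply Lemma 4 with $\Lambda=b^2\ell^8$ to the tests "score greater than $1$" and "score at least $-1$", both with level in $[-H,H]$. For our $v'$, nobody passes the first test, so its intensity is $O(\Lambda)$.

*The norm and the support.* A challenger with level in $[-H,4\ell]$ has expected score at least $-6\ell$ against $v'$. Its centered score has variance $(1-o(1))\|v'\|^2$ and fourth moment $O(\|v'\|^4)$. By the Paley–Zygmund inequality, applied to the positive part, the centered score exceeds $c\|v'\|$ with probability at least $c$. If $c\|v'\|\ge7\ell$, the first test would have intensity $\Omega(b^4)$, a contradiction. Thus $\|v'\|$ and $\|v\|$ are $O(\ell)$, and $|S|\ge\|p\|^{-2}\ge b^2/\ell^3$.

Lemma 6 now shows that the second test also has intensity $O(\Lambda)$. Hence $|S|\le L+O(\Lambda)\le b^2\ell^9$.

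*Alternatives outside $P$.* We claim that a challenger of level $u\ge H$ has nonnegative score against $v$ with probability at most $\exp(-cu^2/\ell^2)\le e^{-2u}$.

If $u\le10b$, its expected score is at most $-cu$. This follows from (2) when $u\le2H$, and from $u-u_z\ge u/2$ otherwise. Hoeffding's inequality then gives the claim. If $w=u/b>10$, represent the outcomes as $\operatorname{sgn}(d_z-w+g_z)$ with independent standard normal $g_z$. A nonnegative score forces $\sum_zp_z|g_z|\ge(w-1)/2$. This sum has mean less than $1$ and is $\|p\|$-Lipschitz, so Gaussian concentration gives the claim.

Given $P$ and $U_P$, the other alternatives are independent, and each is conditioned on an event of probability $1-o(1)$. By Lemma 3, the expected number with depth in $(H/b,3b]$ and nonnegative score is $O(\int_H^\infty e^{-u}du)=o(1)$. In a typical election, all alternatives outside $P$ have depth in this range. ∎

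We can now prove the theorem.

*Proof of Theorem 1.* Fix $k\in[b^2/\ell^3,b^2\ell^9]$. Let $q_k$ be the probability that $A$ is regular, the conclusions of Lemma 8 hold, and $|BP(T)|=k$. All estimates below are uniform in $k$.

*Step 1: Passing to independent edges.* Fix a set $S$ of size $k$. In this proof, $M$ denotes its matrix and $v^*$ denotes $\beta$ times the optimal lottery of $M$. Let $\mathcal G$ be the event that $Mv^*=0$ and $\|v^*\|\le C_1\ell$.

For $S$ to contribute to $q_k$, it must be regular, have its levels in $[-H,H]$, and satisfy $\mathcal G$ and $|\lambda(v^*)|\le5\ell$. Moreover, no other alternative may have positive score against $v^*$. By Lemmas 3 and 6, this last event has conditional probability at most $e^{-(1-o(1))R(v^*)}$.

For $u\in[-H,H]^k$, let $\mathbb E_u$ refer to the tournament in which $i\to j$ with probability $\Phi((u_j-u_i)/b)$, independently over pairs. Divide the depth range into cells of length between $b^{-4}$ and $2b^{-4}$, and expose the members of $S$ one at a time using Lemma 3. Moving depths within their cells changes the product of the edge probabilities by a factor $e^{O(k^2/b^4)}=e^{o(k)}$, and changes $R(v^*)$ by a factor $1+o(1)$. Summing over the $\binom nk\le n^k/k!$ choices of $S$ gives
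$$q_k\le\frac{e^{o(k)}}{k!}\int_{[-H,H]^k}e^{\sum_iu_i}\,\mathbb E_u\left[\mathbf 1_{\mathcal G}\,e^{-(1-o(1))R(v^*)}\right]du.\tag{3}$$

*Step 2: Smoothing.* Let $\delta=b^{-1/20}$, $\tau=\delta\beta/k$ and $\omega=\eta/\tau=b^{19/20+o(1)}$. Under $\mathbb E_u$, the law of $M$ has density at most $e^{O(k^2H/b)}=\exp(b^{3+o(1)})$ with respect to the uniform law. Matrices that violate the bound of Lemma 7 therefore contribute at most $e^{-b^3}$ to (3). Consider any other matrix in $\mathcal G$.

On the hyperplane $\sum_iz_i=0$ in $\mathbb R^k$, take the Gaussian weight
$$\exp\left(-\frac{\|z\|^2}{2\tau^2}-\frac{\|Mz\|^2}{2\eta^2}\right).$$
Since $M$ is skew-symmetric, the matrix $\tau^{-2}I+\eta^{-2}M^{\mathsf T}M$ has determinant $\eta^{-2k}\det(\omega I+M)^2$. Its eigenvalues are at least $\tau^{-2}\ge1$, so by interlacing, restriction to the hyperplane does not increase the determinant. The total weight is thus at least $(2\pi)^{(k-1)/2}\eta^k/\det(\omega I+M)$. By Markov's inequality, at least half of it lies on $\|z\|\le\tau\sqrt{2k}$.

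For such $z$ we have $\|z\|\le b^{-1/20+o(1)}$ and $\sum_i|z_i|\le2\delta\beta$. Hence $v=v^*+z$ belongs to
$$\mathcal D=\Big\{v:\ \sum_iv_i=\beta,\ \ \sum_i(v_i)_-\le\delta\beta,\ \ \|v\|\le\ell^2\Big\},$$
where $t_\pm=\max(\pm t,0)$. In addition,
$$|\log R(v)-\log R(v^*)|\le2\delta H+(\|v^*\|+\|z\|)\|z\|=o(1).$$

Let $\psi(h)=\cosh(h/(\eta\ell))^{-\ell^2}$, which satisfies $e^{-h^2/(2\eta^2)}\le\psi(h)\le1/\cosh(h/\eta)$. Since $Mv=Mz$, we obtain
$$e^{-(1-o(1))R(v^*)}\le\frac{e^{o(k)}(k/e)^{k/2}}{(\sqrt{2\pi}\,\eta)^k}\int_{\mathcal D}e^{-(1-o(1))R(v)}\prod_i\psi((Mv)_i)\,dv.\tag{4}$$
We insert (4) into (3) and drop all restrictions on $M$.

*Step 3: Integrating over edges and levels.* Fix $v\in\mathcal D$, and let $W=M-\mathbb E_uM$. By (2),
$$(Mv)_i=\lambda(v)-u_i+(Wv)_i+O(H^3/b^2).$$
We have $|(\log\psi)'|\le\ell/\eta$ and $|(\log\psi)''|\le\eta^{-2}$. The error terms therefore change $\prod_i\psi((Mv)_i)$ by a factor $e^{o(k)}$. As a function of $W_{ij}$, the product satisfies the hypothesis of Lemma 5 with $s=2(|v_i|+|v_j|)\ell/\eta$. Replacing the entries of $W$ one at a time by those of a uniform tournament matrix $\Xi$ changes the logarithm of the expectation by
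$$O\left(\frac Hb\cdot\frac{k\|v\|^2\ell^2}{\eta^2}\right)=o(k).$$

It remains to bound
$$J(v)=\mathbb E\int_{\mathbb R^k}e^{\sum_iu_i}\,e^{-(1-o(1))R(v)}\prod_i\psi(h_i)\,du,\qquad h_i=\lambda(v)-u_i+(\Xi v)_i.$$
Relabel so that $v_k\ge\beta/k$. The map $u\mapsto(\lambda,h_1,\dots,h_{k-1})$ has absolute Jacobian $v_k/\beta\ge1/k$, and
$$\sum_iu_i=k\lambda-\sum_ih_i+\sum_{i<j}\Xi_{ij}(v_j-v_i).$$
We have $\psi(h_k)e^{-h_k}\le2$. By dominated convergence, $\int\psi(h)e^{-h}dh=(1+o(1))\sqrt{2\pi}\,\eta$. Finally, $\int e^{k\lambda}\exp(-ae^\lambda)\,d\lambda=(k-1)!/a^k$ for $a>0$. Consequently,
$$J(v)\le e^{o(k)}\,k!\,(\sqrt{2\pi}\,\eta)^k\,\frac{\prod_{i<j}\cosh(v_i-v_j)}{\prod_i(\cosh v_i)^k}.$$
With $t_i=\tanh v_i$, the last fraction equals
$$\prod_{i<j}(1-t_it_j)\prod_i\sqrt{1-t_i^2}\ \le\ \exp\Big(-\frac12\Big(\sum_it_i\Big)^2\Big).$$
Since $|t_i-v_i|\le v_i^2$, we have $\sum_it_i=\beta+O(\ell^4)$. The fraction is therefore at most $e^{-\beta^2/2+o(k)}$, uniformly over $v\in\mathcal D$.

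*Step 4: Collecting the terms.* Every $v\in\mathcal D$ satisfies
$$\sum_{i<k}\big((v_i)_++(v_i)_-/\sqrt\delta\big)\le\beta(1+2\sqrt\delta).$$
Summing the volumes of simplices over the orthants of $\mathbb R^{k-1}$ shows that
$$\operatorname{vol}(\mathcal D)\le\sqrt k\,\frac{\big(\beta(1+\sqrt\delta)(1+2\sqrt\delta)\big)^{k-1}}{(k-1)!}=e^{o(k)}\frac{\beta^k}{k!}.$$
Combining this with (3), (4), Step 3 and Stirling's formula, we get
$$q_k\le e^{-b^3}+e^{o(k)}\Big(\frac ke\Big)^{k/2}\frac{\beta^k}{k!}e^{-\beta^2/2}
=e^{-b^3}+\exp\left(-\frac k2\Big(\frac{\beta^2}k-1-\log\frac{\beta^2}k\Big)+o(k)\right).$$
For fixed $\varepsilon>0$, the expression in the inner parentheses is bounded below by a positive constant whenever $|k/\beta^2-1|\ge\varepsilon$. The sum of $q_k$ over these values of $k$ tends to $0$. By Lemma 8, the proof is complete. ∎

## 5 Banks Set

In this section, we show that the boundary of the Banks set lies at depth of order $\sqrt b$.

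**Theorem 2.** *There are constants $c_2,C_2>0$ such that, under impartial culture with an odd number $N\ge(\log n)^{50}$ of voters, with high probability*
$$\{x:d_x\le c_2\sqrt b\}\subseteq BA(T)\subseteq\{x:d_x\le C_2\sqrt b\}.$$
*In particular, $|BA(T)|=\exp(\Theta((\log n)^{3/4}))$ with high probability.*

The scale arises as follows. There are $e^{\Theta(b)}$ alternatives of bounded depth, and a Banks winner must dominate many of them. An alternative of depth $d$ dominates each with probability about $e^{-d^2/2}$, which suffices only when $d^2=O(b)$.

*Proof.* Assume that the election is typical. For a constant $a>0$, there are then $\exp((a+o(1))b^{3/2})$ alternatives of depth at most $a\sqrt b$. It suffices to prove the two inclusions.

*The second inclusion.* By repeated use of Lemma 3, the expected number of transitive sets of size $m\le b^7$ in $L_w$ is at most
$$(2e^{b(w+1)})^m\,\Phi(1)^{m(m-1)/2}.$$
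So there is a constant $K$ such that with high probability, for all $1\le w\le3b$, every transitive subset of $L_w$ has at most $Kbw$ members. Choose a constant integer $w_1\ge1$ with
$$\sum_{w\ge w_1}Kw\log\frac1{\Phi(w-1)}\le\frac14.$$

Now let $m=\lceil\sqrt b\rceil$. The expected number of alternatives of depth at least $C_2\sqrt b$ that dominate $m$ alternatives of depth less than $w_1$ is at most
$$2(2e^{bw_1})^m\int_{C_2\sqrt b}^\infty be^{bw}e^{-mw^2/4}\,dw.$$
This is $o(1)$ if $C_2$ is large enough, so we may assume that there is no such alternative.

Let $Z$ be a transitive set whose top element has depth greater than $C_2\sqrt b$. Then $Z$ has fewer than $m$ members of depth less than $w_1$, and $|Z|=O(b^3)$. A challenger with depth in $[0,1]$ dominates all of $Z$ with probability at least
$$\Phi(-2)^m\prod_{w\ge w_1}\Phi(w-1)^{Kbw}\ge e^{-b/2}.$$
The corresponding test has intensity $\Omega(e^{b/2})$, so by typicality some alternative dominates all of $Z$. This proves the second inclusion.

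*The first inclusion.* Let $\gamma\in(0,0.1]$ be a constant to be chosen, and let $d_x\le\sqrt{\gamma b}$. Then $x$ dominates any challenger of depth at least $-1$ with probability at least $e^{-\gamma b}$. We build a transitive set $Z$ dominated by $x$ in three stages.

First, $x$ dominates $\Omega(e^{0.9b})$ members of $L_0$. Every tournament on $2^{m-1}$ alternatives contains a transitive set of size $m$, so we can choose $Z$ among them with $|Z|=\lceil b\rceil$. The intensity of alternatives of depth at least $6$ that dominate all of $Z$ is at most
$$\int_6^\infty be^{bw}\Phi(1-w)^b\,dw\le1.$$

Second, let $\rho(Z)$ be the corresponding intensity for depths in $[-1,6]$. While $\rho(Z)\ge e^{2\gamma b}$, typicality provides an alternative in this range that dominates all of $Z$ and is dominated by $x$. Add it to $Z$. Initially $\rho(Z)\le e^{6b}$, and each addition multiplies $\rho(Z)$ by at most $\Phi(7)$. The stage thus ends after at most $K'b$ additions, where $K'$ does not depend on $\gamma$. At this point, the set $Y$ of alternatives that dominate all of $Z\cup\{x\}$ has at most $3e^{2\gamma b}$ members.

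Third, we add $\lceil b\rceil$ alternatives to the bottom of $Z$, one at a time. The *candidates* are the members of a layer $L_{w_2}$ that are dominated by all of the current set $Z\cup\{x\}$. For a constant $w_2\ge6$, their intensity is
$$\Omega\big(e^{(w_2-0.1)b}\,\Phi(-1)^{(K'+3)b}\big).$$
Choose $w_2$, independently of $\gamma$, so that this exceeds $e^b$. Put $a=\Phi(-w_2-2)/5$. For each $y\in Y$, the candidates that dominate $y$ account for at least a fraction $5a$ of the intensity. By typicality, they form at least a fraction $a$ of the actual candidates. Some candidate therefore dominates at least a fraction $a$ of $Y$. We add this candidate and update $Y$.

At the end, $|Y|\le3e^{2\gamma b}(1-a)^b$, which is less than $1$ for $\gamma=a/3$. Hence $x\in BA(T)$. ∎

## 6 Uncovered Set and Minimal Covering Set

We now turn to the solutions based on covering. They exclude polynomially many alternatives, but only a vanishing fraction of the total.

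**Theorem 3.** *Let $\alpha=(\sqrt3-1)/2$. Under impartial culture with an odd number $N\ge(\log n)^{50}$ of voters, with high probability each of $MC$, $UC^\infty$ and $UC$ excludes $n^{\sqrt3/2+o(1)}$ alternatives. Moreover, for every fixed $\varepsilon>0$, with high probability all three contain every alternative of strength at least $(-\alpha+\varepsilon)b$.*

We use the following consequence of the definition of $MC$:

$(*)$ If for every $y\ne x$ there is some $z\in MC$ with $x\to z\to y$, then $x\in MC$.

Starting from the bipartisan set, this criterion lets us enlarge the known part of $MC$ one layer at a time. The next lemma takes the first step.

**Lemma 9.** *With high probability, all but $o(e^b)$ members of $L_0$ belong to $MC(T)$.*

*Proof.* Take $P$, $p$ and $S$ from Lemma 8. Condition on $P$ and $U_P$, assuming that $P$ is regular and that the displayed bounds of that lemma hold. For $y\in P$, the set $S_y$ of members of $S$ that dominate $y$ has $p$-weight at least $(1-p_y)/2\ge1/3$. By the Cauchy–Schwarz inequality, $|S_y|\ge1/(9\|p\|^2)\ge b^{3/2}$.

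A challenger with depth in $[0,1]$ dominates each member of $S$ with probability at least $\Phi(-2)$. Since $|P|\le e^{2H}$ and $|S|\ge b^2/\ell^3$, with probability $1-o(1)$ it dominates a member of every $S_y$ and at least $b^{3/2}$ members of $S$. By Lemma 3, the expected number of $x\in L_0\setminus P$ that lack one of these two properties is $o(e^b)$.

Now condition also on the utilities of an $x$ with both properties, such that $S\cup\{x\}$ is regular. Consider the alternatives $y\notin P\cup\{x\}$ with depth in $[-1,3b]$ that dominate every member of $S$ dominated by $x$. Their expected number is
$$O\left(\int_{-1}^\infty be^{bw}\Phi(1-w)^{b^{3/2}}dw\right)=o(1).$$
By Markov's inequality, with high probability all but $o(e^b)$ alternatives $x\in L_0$ have a path $x\to z\to y$ with $z\in S$ for every $y\ne x$. With high probability $S=BP(T)\subseteq MC(T)$, so $(*)$ applies. ∎

*Proof of Theorem 3.* Assume that the election is typical and that the conclusion of Lemma 9 holds. For $x\in L_1$ and any $y\ne x$, there are $\Omega(e^b)$ alternatives $z\in L_0$ with $x\to z\to y$. One of them is in $MC$, so $L_1\subseteq MC$.

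Next, let $1\le w\le0.8b$, $x\in L_{w+1}$ and $y\ne x$. The intensity of alternatives $z\in L_w$ with $x\to z\to y$ is at least
$$\tfrac12e^{b(w+1)-(w+1)^2/2}\,\Phi(-2)\,\Phi(-w-2)\ge e^{b(w+1)-(w+2)^2-O(\ell)}\ge e^{b/2}.$$
By typicality, $(*)$ and induction, $L_w\subseteq MC$ for all $1\le w\le0.8b$.

More generally, let $x$ and $y$ have strengths $sb$ and $s'b$. In a layer whose strengths are $tb+O(1)$, the intensity of alternatives $z$ with $x\to z\to y$ is
$$n^{1-t^2-(t-s)_+^2-(s'-t)_+^2+o(1)},\tag{5}$$
uniformly for bounded $s,s',t$. For $s'=1$ and $s\in[-1,0]$, the exponent is maximized at $t=(1+s)/3$, where it equals $(1+s)^2/3-s^2+o(1)$. The function $(1+s)^2/3-s^2$ is increasing on $[-1,0]$ and vanishes at $s=-\alpha$.

Fix a small $\varepsilon>0$, and take $t=(1-\alpha)/3>0.2$. The corresponding layer lies in $MC$. If $s\ge-\alpha+\varepsilon$, the exponent in (5) is bounded below by a positive constant for all $s'\le1+o(1)$. By typicality and $(*)$, every alternative of strength at least $(-\alpha+\varepsilon)b$ belongs to $MC$. With high probability, at most $n^{1-(\alpha-\varepsilon)^2+o(1)}$ alternatives are weaker than this.

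For the other direction, let $X=L_{\lceil(1+\alpha+\varepsilon)b\rceil}$, so that $|X|=n^{1-(\alpha+\varepsilon)^2+o(1)}$. For $x\in X$ and $y\in L_0$, the exponent in (5) is bounded above by a negative constant for all $t$. Sum over the $O(b)$ layers and include the possibility that $x\to y$. By Lemma 3, the expected number of pairs $(x,y)\in X\times L_0$ for which $y$ does not cover $x$ is $o(\mathbb E|X|\cdot\mathbb E|L_0|)$. With high probability, there are thus $o(|X||L_0|)$ such pairs. Each uncovered member of $X$ accounts for $|L_0|$ of them, so $UC$ excludes $(1-o(1))|X|$ members of $X$.

The theorem follows because $1-\alpha^2=\sqrt3/2$, $\varepsilon$ is arbitrary, and $MC\subseteq UC^\infty\subseteq UC$. ∎

Some lower bound on the number of voters is necessary. Suppose that $N\le\frac12\log n$. The conditional probability that a fresh alternative is unanimously preferred to a given $x$ is a product of $N$ uniform variables on $[0,1]$, and so exceeds $n^{-0.9}$ with high probability. Unanimous preference implies covering, so in this range $|UC(T)|=o(n)$ with high probability.

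In the worst case, the Banks set and the bipartisan set can be disjoint (Brandt and Grundbacher, 2023). Lemma 8 and Theorems 2 and 3 show that typically they are nested. They also bound the tournament equilibrium set $TEQ$, which is always contained in the Banks set (Schwartz, 1990).

**Corollary 1.** *Under impartial culture with an odd number $N\ge(\log n)^{50}$ of voters, with high probability $BP(T)\subseteq BA(T)\subseteq MC(T)$ and $|TEQ(T)|\le\exp(O((\log n)^{3/4}))$.*

## 7 Conclusion

We have determined how selective several classical tournament solutions are under impartial culture with at least $(\log n)^{50}$ voters. The solutions fall into two groups. The uncovered set and the minimal covering set keep almost all alternatives, including many of below-average strength. The Banks set and the bipartisan set keep only $n^{o(1)}$ of the strongest. The uniform model does not reveal this division.

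Several questions remain. We have not optimized the exponent $50$, and it would be interesting to describe the transition when the number of voters is of order $\log n$. We do not know whether $\log|BA(T)|/(\log n)^{3/4}$ converges, or how large the tournament equilibrium set is. Finally, the bound in the proof of Theorem 1 suggests that $|BP(T)|$ has Gaussian fluctuations of order $\sqrt{\log n}$, but our error terms are too large to show this.

## A Appendix

### A.1 Proof of Lemma 3

By additivity, we may assume that $E$ consists of one sign vector $\sigma$. Given $U_Z$, the vector $X=(\theta_y,(G_{yz})_{z\in Z})$ has dimension $D\le2b^7$. It is a sum of $N$ independent centered vectors of norm at most $\sqrt{3D/N}$. Its covariance matrix $\Sigma$ satisfies
$$\|\Sigma^{1/2}-\mathrm{Id}\|_{\rm op}\le\|\Sigma-\mathrm{Id}\|_{\rm op}\le DN^{-1/3}.$$

Let $\Delta=b^{-12}$, and recall that $N\ge cb^{100}$. Use Lemma 1 to couple $X$ with $\Sigma^{1/2}Y$, where $Y$ is standard Gaussian. Since $\Pr[\|Y\|>b^6]\le e^{-b^{11}}$, we obtain
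$$\Pr[\|X-Y\|>2\Delta]\le e^{-b^{10}}.$$

The alternative $y$ passes exactly when $X$ lies in
$$\{(t,g):\ b-t\in I,\ \ \sigma_z(t-\theta_z+g_z)>0\text{ for all }z\in Z\}.$$
The standard Gaussian measure of this set is
$$\frac\mu n=\int_{b-I}\varphi(t)\prod_{z\in Z}\Phi(\sigma_z(t-\theta_z))\,dt\ge e^{-O(b^9)}.$$

Relax or tighten every constraint by $4\Delta$. Since $(\log\Phi)'=O(b)$ on $[-6b,6b]$, the integrand changes by a factor $1+O(b^8\Delta)$. Its logarithm is $O(b^8)$-Lipschitz in $t$ and $I$ has length at least $b^{-4}$, so moving the endpoints also changes the integral by a factor $1+O(b^8\Delta)$. Up to the negligible additive error $e^{-b^{10}}$, the passing probability lies between the measures of the tightened and the relaxed set. As $b^8\Delta=b^{-4}$, the lemma follows. ∎

### A.2 Proof of Lemma 5

Let $g(m)=\mathbb EF(\xi_m-m)$. Then
$$g'(m)=\frac{F(1-m)-F(-1-m)}2-\mathbb EF'(\xi_m-m).$$
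Both terms are averages of $F'$ over $[-1-m,1-m]$. If $s\le1$, their difference is at most twice the maximum of $|F''|$ on this interval, and hence at most $2e^2s^2g(m)$. If $s>1$, the first term is at most $2g(m)$ in absolute value, because both signs have probability at least $1/4$. The second is at most $sg(m)$ in absolute value. In both cases $|(\log g)'|\le Cs^2$, and we integrate from $0$ to $m$. ∎

### A.3 Proof of Lemma 6

Let $f(h)=1/(1+e^{-h/\eta})$. Then $|f'|\le f/\eta$, $|f''|\le f/\eta^2$ and $f(h)\le\min(1,e^{2h})$. Let $h_u$ be the score of a challenger of level $u\in[-H,H]$, and let $(\xi_z)$ be independent uniform signs. By (2) and Lemma 5, applied to one sign at a time,
$$\mathbb Ef(h_u-t)=(1+o(1))\,\mathbb Ef\Big(\lambda(v)-u-t+\sum_zv_z\xi_z\Big).$$
Indeed, the logarithm of the ratio is $O(H^3/(b^2\eta)+H\|v\|^2/(b\eta^2))=o(1)$.

Multiply the expectation on the right by $e^u$ and integrate over $\mathbb R$. The result is
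$$e^{-t}R(v)\int e^{-h}f(h)\,dh=(1+o(1))e^{-t}R(v).$$
For $|t|\le2$, the range $u<-H$ contributes at most $e^{-H}$. Since $f(h)\le e^{2h}$, the range $u>H$ contributes at most $e^{-H+O(\ell^2)}$. Both are negligible because $R(v)\ge e^{-O(\ell)}$. Thus
$$\int_{-H}^He^u\,\mathbb Ef(h_u-t)\,du=(1+o(1))e^{-t}R(v).$$
The lemma now follows from
$$f(h-t-\sqrt\eta)-e^{-1/\sqrt\eta}\le\mathbf 1_{h>t}\le\mathbf 1_{h\ge t}\le\frac{f(h-t+\sqrt\eta)}{f(\sqrt\eta)},$$
as $f(\sqrt\eta)\to1$ and $e^{H-1/\sqrt\eta}=o(R(v))$. ∎

### A.4 Proof of Lemma 7

The determinant is positive because $\Xi$ is skew-symmetric. In its permutation expansion, only involutions have nonzero expectation. Hence, for a standard normal $g$,
$$\mathbb E\det(\omega I+\Xi)=\sum_j\binom k{2j}(2j-1)!!\,\omega^{k-2j}=\mathbb E(\omega+g)^k\le2(k/e)^{k/2}e^{\omega\sqrt k},$$
where we use $|y|^k\le(\sqrt k/e)^ke^{\sqrt k|y|}$. By Jensen's inequality, the mean of $f=\log\det(\omega I+\Xi)$ is at most the logarithm of this bound.

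The matrix $B=(\omega I+\Xi)^{-1}$ has operator norm at most $1/\omega$. Reversing the edge between $i$ and $j$ multiplies the determinant by
$$1\pm2(B_{ij}-B_{ji})+4(B_{ii}B_{jj}-B_{ij}B_{ji}).$$
It therefore changes $f$ by $O(|B_{ij}|+|B_{ji}|+\omega^{-2})$. The squares of these changes sum to $O(k/\omega^2+k^2/\omega^4)=b^{1/5+o(1)}$. Lemma 2 with $a=k/\ell$ bounds the failure probability by $\exp(-b^{19/5-o(1)})$, as required. ∎
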